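\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\XX}{\underline{\mathbf X}}
\newcommand{\YY}{\underline{\mathbf Y}}
\newcommand{\ZZ}{\underline{\mathbf Z}}
\newcommand{\EE}{\underline{\mathbf E}}
\newcommand{\FF}{\underline{\mathbf F}}
\newcommand{\OO}{\underline{\mathbf O}}
\newcommand{\DD}{\underline{\bm\Delta}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bC}{\mathbf C}
\newcommand{\bG}{\mathbf G}
\newcommand{\bH}{\mathbf H}
\newcommand{\bI}{\mathbf I}
\newcommand{\bK}{\mathbf K}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\bR}{\mathbf R}
\newcommand{\bT}{\mathbf T}
\newcommand{\bPi}{\bm\Pi}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\be}{\mathbf e}
\newcommand{\bg}{\mathbf g}
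\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\cS}{\mathcal S}
\newcommand{\mR}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\had}{\circledast}

\begin{document}
\title{Penalty-preserving rank reduction\\ for regularized tensor completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Penalizing the squared Frobenius norms of the PARAFAC factors of a three-way array amounts to an $\ell_{2/3}$ penalty on the weights of its rank-one terms. This paper determines, up to logarithmic factors, how many terms the penalty needs in the worst case. Given $m$ observed entries, any factors can be replaced by factors with $O(\epsilon^{-3}m^{2/3}\log^2 (2m))$ columns, which fit exactly the same values and increase the penalty by a factor of at most $1+\epsilon$. Earlier general bounds are linear in $m$. No assumption is made on the data, the sampling pattern, the dimensions, or the prior covariances. The exponent of $m$ cannot be lowered, and $m/2$ columns may be necessary when $\epsilon=0$. Among the $\ell_p$ penalties, a sublinear bound of this kind holds if and only if $p\leq 2/3$, which rules out the atomic norm. The optimal constant in the regularization level that forces a null estimate is also found.
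\end{abstract}

\section{Introduction}
Arrays with missing entries are routinely completed by fitting a product of factors to the available data. For matrices, a quadratic penalty on the two factors is equivalent to nuclear-norm regularization \cite{SRJ05}. The size of the factors is also well understood. By the rank bound of Barvinok and Pataki \cite{B95,P98}, $\sqrt{2m}$ columns attain the optimum when $m$ entries are observed, regardless of their values and positions.

For three-way arrays, Bazerque, Mateos, and Giannakis \cite{BMG13} placed the same penalty on the factors of the parallel factor (PARAFAC) decomposition. Their main result \cite[Prop.~2]{BMG13} identifies it with an $\ell_{2/3}$ penalty on the weights of the rank-one terms. Low rank is then inferred from the tendency of such penalties to produce sparse vectors. The only rank bound derived from it concerns the extreme case where the estimate vanishes \cite[Cor.~1]{BMG13}. The goal here is to turn this equivalence into a quantitative guarantee, valid at every regularization level.

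The equivalence has since been extended to other exponents and orders \cite{LUO18,FDYZU23}, and error bounds are available for estimators of this family \cite{FDYZU23} and for group-sparse variants \cite{CBWW26}. Concerning the number of terms, Carath\'eodory-type arguments give about $m$, both for convex \cite{HV15,BCC19} and for concave penalties \cite{CXY10}, \cite[Thm.~C.3]{SESS19}. Sparsity bounds for $\ell_p$-regularized least squares (LS) can be smaller under heavy regularization, but they diverge as the regularization parameter vanishes \cite{CGWY14}. These arguments treat the rank-one tensors as an arbitrary dictionary. To the best of my knowledge, no bound sublinear in $m$ has been established for the regularized tensor problem with arbitrary data, even at the price of a constant factor in the objective.

The contribution of this paper has two parts. First, roughly $m^{2/3}$ columns are shown to reproduce the fitted values of any PARAFAC model \emph{exactly}, while \emph{preserving the penalty} within a factor $1+\epsilon$. This applies both to the LS estimator of \cite{BMG13} and to its Bayesian counterpart with correlated Gaussian priors. Second, the limits of this reduction are identified: the power of $m$ is optimal, the slack $\epsilon$ is unavoidable, and $2/3$ is the largest penalty exponent that permits it. As a complement, \cite[Cor.~1]{BMG13} is extended to every rank, with the best possible constant.

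Section II collects background material. Section III states the main result, and Section IV derives it from four lemmas. Section V addresses sharpness, and Section VI concludes. The remaining proofs are in the Appendix.

Vectors and matrices are written in bold, tensors are underlined, and $\be_i$ is the $i$-th canonical vector. Outer and entry-wise products are denoted by $\circ$ and $\had$. The symbol $\|\cdot\|$ stands for the Euclidean norm of a vector, and $\|\cdot\|_F$ for the Frobenius norm. The orthogonal projector onto a subspace $\cS$ is $\bPi_{\cS}$, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. Logarithms are in base two unless indicated. Finally, $x\lesssim y$ means that $x$ is at most an absolute constant times $y$, and $C_0,C_1,C_2$ are absolute constants.

\section{Preliminaries}

\subsection{Frobenius-norm regularization of PARAFAC factors}
Factors $\bA\in\mR^{M\times R}$, $\bB\in\mR^{N\times R}$, and $\bC\in\mR^{P\times R}$ define the tensor
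\begin{equation}\label{parafac}
\XX=[\![\bA,\bB,\bC]\!]:=\sum_{r=1}^R\ba_r\circ\bb_r\circ\bc_r
\end{equation}
with weights $\gamma_r:=\|\ba_r\|\|\bb_r\|\|\bc_r\|$. The number $R$ will be called the \emph{width} of the decomposition, and $\sum_r\gamma_r^{2/3}$ its \emph{cost}. The rank of $\XX$ is the smallest width of its decompositions. The arithmetic-geometric mean inequality gives
\begin{equation}\label{amgm}
\rho(\bA,\bB,\bC):=\|\bA\|_F^2+\|\bB\|_F^2+\|\bC\|_F^2\geq 3\sum_{r=1}^R\gamma_r^{2/3}.
\end{equation}
Equality holds if and only if the terms are \emph{balanced}, meaning $\|\ba_r\|=\|\bb_r\|=\|\bc_r\|$, which can always be arranged without changing them.

Let $\ZZ$ be the data, and $\DD$ a binary mask with $m\geq1$ ones. For $\mu>0$, the estimator of \cite{BMG13} solves
\begin{equation}\label{ls}
V_R:=\min_{\bA,\bB,\bC}\ \frac12\big\|(\ZZ-[\![\bA,\bB,\bC]\!])\had\DD\big\|_F^2+\frac\mu2\rho(\bA,\bB,\bC)
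\end{equation}
over factors of width $R$. By \eqref{amgm}, the penalty can be replaced with $(3\mu/2)\sum_r\gamma_r^{2/3}$. This is \cite[Prop.~2]{BMG13}, with the factor $3$ from its proof made explicit. The value without a width constraint is $V_\infty:=\inf_R V_R$.

\subsection{Tensors with the same measurements}
It is convenient to allow arbitrary linear measurements. Fix a subspace $\cS\subseteq\mR^{M\times N\times P}$ with $\dim\cS\leq m$, and write $\XX\equiv\YY$ when $\bPi_{\cS}(\XX-\YY)=\mathbf 0$. For \eqref{ls}, $\cS$ consists of the tensors supported on the mask. Let $\Phi(\XX)$ be the infimum of the cost over all decompositions, of any width, of all tensors equivalent to $\XX$. Then $\Phi$ is constant on equivalence classes, and
\begin{equation}\label{subadd}
\Phi(\XX+\YY)\leq\Phi(\XX)+\Phi(\YY),\qquad \Phi(t\XX)=|t|^{2/3}\Phi(\XX).
\end{equation}

The infimum is attained with at most $m$ terms, by the standard argument mentioned in Section I. If there are more than $m$ nonzero terms, their projections onto $\cS$ are linearly dependent, so the weights can move along a line without altering the measurements. On the portion of this line with nonnegative weights, the cost is concave and nonnegative. It is therefore minimized at an endpoint, where a weight vanishes. Once the width is at most $m$, compactness yields a minimizer.

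\section{Rank regularization with few columns}
Throughout the paper, set
\begin{equation}\label{defs}
L:=\log(2m),\qquad s:=m^{2/3}L^{1/3},\qquad R(m,\epsilon):=C_0\,s\left(\epsilon^{-3}+L\log(2L)\right)
\end{equation}
where $C_0$ is sufficiently large. Note that $1\leq L\leq m$. The main result is the following.

\begin{proposition}\label{main}
Let $\dim\cS\leq m$ and $\epsilon\in(0,1]$. For any factors $\bA,\bB,\bC$ of any width, there are factors $\bA',\bB',\bC'$ of width at most $R(m,\epsilon)$ such that $\XX:=[\![\bA,\bB,\bC]\!]$ and $\XX':=[\![\bA',\bB',\bC']\!]$ satisfy
\begin{itemize}
\item[a)] $\XX'\equiv\XX$;
\item[b)] $\rho(\bA',\bB',\bC')\leq(1+\epsilon)\rho(\bA,\bB,\bC)$; and,
\item[c)] $\|\XX'-\XX\|_F^{2/3}\leq\epsilon\,\rho(\bA,\bB,\bC)/3$.
\end{itemize}
\end{proposition}

Property a) leaves every fitting criterion unchanged, b) preserves the regularizer, and c) limits the change in the imputed entries. Since $\cS$ is arbitrary, prior information can be included as well. Given positive definite covariances $\bR_A,\bR_B,\bR_C$, consider the Bayesian objective
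\begin{equation}\label{map}
f([\![\bA,\bB,\bC]\!])+\frac\mu2\left[\Tr(\bA^T\bR_A^{-1}\bA)+\Tr(\bB^T\bR_B^{-1}\bB)+\Tr(\bC^T\bR_C^{-1}\bC)\right]
\end{equation}
where $f$ is any function of the $m$ observed entries with values in $[0,\infty]$.

\begin{corollary}\label{cor}
For all data, all masks with $m$ entries, and all $\mu>0$,
\begin{equation}\label{value}
V_\infty\leq V_R\leq(1+\epsilon)V_\infty\qquad\text{whenever } R\geq R(m,\epsilon).
\end{equation}
The same holds for the infima of \eqref{map}, for any $f$ and any covariances.
\end{corollary}
\begin{IEEEproof}
Substitute $\bA=\bR_A^{1/2}\tilde\bA$, and likewise for $\bB$ and $\bC$. The bracket in \eqref{map} becomes $\rho(\tilde\bA,\tilde\bB,\tilde\bC)$. Entry $(i,j,l)$ of $[\![\bA,\bB,\bC]\!]$ is the inner product of $[\![\tilde\bA,\tilde\bB,\tilde\bC]\!]$ with $(\bR_A^{1/2}\be_i)\circ(\bR_B^{1/2}\be_j)\circ(\bR_C^{1/2}\be_l)$. Apply Proposition \ref{main} with $\cS$ spanned by these $m$ tensors, and use $f\geq0$. Problem \eqref{ls} is a special case.
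\end{IEEEproof}

Hence, a solution of \eqref{ls} with $R=\lceil R(m,\epsilon)\rceil$ has rank at most $R$, and yet it is $(1+\epsilon)$-optimal for the $\ell_{2/3}$-penalized problem over tensors of every rank. This remains true as $\mu\to0$, and for exact interpolation.

\noindent\textbf{Remark 1:} Consider an $n\times n\times n$ array with $m\approx n^{3/2}$ observed entries, the scale at which efficient completion methods such as \cite{PS17} operate. The overestimate $\min\{MN,NP,PM\}$ suggested in \cite{BMG13} amounts to $n^2$ columns, and the argument of Section II-B to $n^{3/2}$. For fixed $\epsilon$, Corollary \ref{cor} requires only $n$ columns, up to logarithms.

\section{Rank reduction by merging}
Discarding terms at random and rescaling the others would perturb the measurements too much. Terms will be merged instead. If $\xi,\chi,\zeta\in\{\pm1\}$ satisfy $\xi\chi\zeta=1$, then
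\begin{align}
(\ba+\xi\ba')\circ(\bb+\chi\bb')\circ(\bc+\zeta\bc')={}&\ba\circ\bb\circ\bc+\ba'\circ\bb'\circ\bc'
+\xi\,(\ba'\circ\bb\circ\bc+\ba\circ\bb'\circ\bc')\nonumber\\
&+\chi\,(\ba\circ\bb'\circ\bc+\ba'\circ\bb\circ\bc')
+\zeta\,(\ba\circ\bb\circ\bc'+\ba'\circ\bb'\circ\bc).\label{merge}
\end{align}
With uniformly random signs, merging preserves in expectation both the tensor and the quadratic penalty. Random signs and hashing are borrowed from the sketching literature \cite{CCF02,P13}. The task here is to cancel the cross terms exactly on $\cS$, at negligible cost.

\subsection{Approximate reduction}
The cross terms will be split in two parts. One is spread over many directions, so that $m$ measurements see little of it. The other is thin along one mode, and is handled by the next lemma.

\begin{lemma}\label{thin}
If $\EE$ lies in a tensor product of three subspaces of dimensions at most $n$, $k$, and $k$, in any order, then
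\[
\Phi(\EE)^3\lesssim n\big(m\log(2k)+nk\big)\|\EE\|_F^2.
\]
\end{lemma}

Errors will be measured by $D(\EE):=\Phi(\EE)+\|\EE\|_F^{2/3}$, which also satisfies \eqref{subadd}. Balancing the two parts gives the central estimate.

\begin{lemma}\label{halve}
Let $k\geq s$, and let $\XX$ have a decomposition of cost $\varphi$ into $2k$ terms, each of cost at most $w$. Then some tensor $\YY$ has a decomposition of width $k$ and cost $\varphi'$, with
\[
\max\{\varphi'-\varphi,0\}+D(\XX-\YY)\lesssim (s/k)^{1/3}\,kw .
\]
\end{lemma}

The relative loss $(s/k)^{1/3}$ decays as a power of the width. Repeated merging thus incurs a geometric sum of losses.

\begin{lemma}\label{compress}
Let $\delta\in(0,1/2]$, and let $\XX$ have a decomposition of cost $\varphi$. Then some tensor $\YY$ has a decomposition of width at most $C_1s\delta^{-3}$ and cost at most $(1+\delta)\varphi$, with $D(\XX-\YY)\leq\delta\varphi$.
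\end{lemma}

\subsection{Exact correction}
The residual $\XX-\YY$ is equivalent to a cheap tensor, but that tensor may have many terms. Applying Lemma \ref{compress} again shrinks the residual without annihilating it. The iteration is terminated by the following lemma, which is exact but inflates the cost. Let $J:=1+\lfloor\log_3L\rfloor$.

\begin{lemma}\label{exact}
Every $\EE$ is equivalent to a tensor having a decomposition of width at most $6m^{2/3}J$ and cost at most $(2m)^{C_2J}\Phi(\EE)$.
\end{lemma}

Crucially, the inflation does not depend on $\cS$ or on the dimensions. It can thus be offset by a polylogarithmic number of iterations.

\begin{IEEEproof}[Proof of Proposition \ref{main}]
Let $\varphi\leq\rho(\bA,\bB,\bC)/3$ be the cost of the given decomposition. Lemma \ref{compress} with $\delta=\epsilon/8$ gives $\YY_0$ of cost at most $(1+\epsilon/8)\varphi$, such that $\EE_1:=\XX-\YY_0$ satisfies $D(\EE_1)\leq\epsilon\varphi/8$.

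Let $T:=\lceil C_2JL\rceil$. For $t=1,\ldots,T$, apply Lemma \ref{compress} with $\delta=1/2$ to a decomposition attaining $\Phi(\EE_t)$. This gives $\YY_t$ of cost at most $\frac32\Phi(\EE_t)$, and $\EE_{t+1}:=\EE_t-\YY_t$ satisfies $\Phi(\EE_{t+1})\leq\frac12\Phi(\EE_t)$. The costs of $\YY_1,\ldots,\YY_T$ add up to at most $3\Phi(\EE_1)\leq3\epsilon\varphi/8$.

Lemma \ref{exact} now gives $\YY_{T+1}\equiv\EE_{T+1}$ of cost at most $(2m)^{C_2J}2^{-T}\Phi(\EE_1)\leq\epsilon\varphi/8$. Set $\XX':=\sum_{t=0}^{T+1}\YY_t$, concatenate the decompositions, and balance all terms. Then $\XX'\equiv\XX$, and the total cost is at most $(1+5\epsilon/8)\varphi$. This proves a) and b).

The cost of any decomposition of $\YY_t$ is at least $\|\YY_t\|_F^{2/3}$. Hence $\|\XX'-\XX\|_F^{2/3}\leq\|\EE_1\|_F^{2/3}+\sum_{t\geq1}\|\YY_t\|_F^{2/3}\leq5\epsilon\varphi/8$, which proves c). Finally, the width is at most
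\[
512\,C_1s\epsilon^{-3}+8C_1sT+6m^{2/3}J\leq R(m,\epsilon)
\]
for $C_0$ large enough, because $J\leq\log(2L)$.
\end{IEEEproof}

\section{Limits of rank regularization}

\subsection{Number of observations and exact optimality}
Neither the exponent of $m$ nor the presence of $\epsilon$ in Corollary \ref{cor} is an artifact of the proof.

\begin{proposition}\label{lower}
The following hold for \eqref{ls}.
\begin{itemize}
\item[a)] If $m=n^3$ and $R<m^{2/3}/3$, there are data for which $V_R/V_\infty\to\infty$ as $\mu\to0$.
\item[b)] If $m=2k$ with $k\geq2$, there are data, a mask, and $\mu>0$ for which $V_R>V_\infty$ for all $R<m/2$.
\end{itemize}
\end{proposition}

Part a) is the classical dimension count. Part b) marks a difference from matrices, where a sublinear width attains the optimum exactly. For tensors, the worst-case width is of order $m$ for exact optimality, and $m^{2/3+o(1)}$ for any fixed relative tolerance.

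\subsection{Choice of the exponent}
Cubing the column norms, as proposed in \cite[Remark 1]{BMG13}, leads to the convex atomic norm $\sum_r\gamma_r$. More generally, powers of the column norms produce any penalty $\sum_r\gamma_r^p$ \cite{FDYZU23}. Let $R_p(m,\epsilon)$ be the least width such that, for all dimensions and all $\cS$ with $\dim\cS\leq m$, every decomposition can be replaced by one of at most that width, with the same measurements, and with $\sum_r\gamma_r^p$ increased by a factor of at most $1+\epsilon$.

\begin{proposition}\label{exponent}
Fix $p\in(0,1]$ and $\epsilon\in(0,1]$. As $m\to\infty$,
\begin{itemize}
\item[a)] $R_p(m,\epsilon)=m^{2/3+o(1)}$ if $p\leq2/3$; and,
\item[b)] $R_p(m,\epsilon)=\Theta(m)$ if $p>2/3$.
\end{itemize}
\end{proposition}

The Frobenius-norm regularizer thus sits exactly at the transition. Any move of the exponent toward convexity forfeits the sublinear guarantee.

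\subsection{Choice of the regularization parameter}
When $\mu$ is large, the exact minimizers admit a sharp rank bound.

\begin{proposition}\label{mu}
For any width, the number $q$ of nonzero terms in a global minimizer of \eqref{ls} satisfies
\begin{equation}\label{qbound}
q\leq\frac{\|\DD\had\ZZ\|_F^2}{4\mu^{3/2}}.
\end{equation}
For every $q\geq1$ and $\mu>0$, there are data for which a minimizer of rank $q$ attains equality. In particular, the estimate is null if $\mu>2^{-4/3}\|\DD\had\ZZ\|_F^{4/3}$, and the constant $2^{-4/3}\approx0.40$ cannot be lowered.
\end{proposition}

The corresponding constant is $1$ in \cite[Cor.~1]{BMG13}, and is refined to $0.81$ in its proof. Bounding the nonzero weights from below is an idea of \cite{CXY10,CGWY14}. The argument of \cite[Thm.~1]{CGWY14} yields \eqref{qbound} with $\sqrt3$ in place of $4$.

\section{Concluding summary}
The equivalence between Frobenius-norm and $\ell_{2/3}$ regularization of PARAFAC models was complemented with a rank guarantee that depends only on the number of observations and the tolerance. About $m^{2/3}$ terms reproduce any fitted values with nearly the same penalty, under arbitrary Gaussian priors on the factors. The power of $m$ is optimal, and the guarantee fails both at zero tolerance and for every larger penalty exponent.

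These results concern the existence of factors, and do not assert that a local search finds the global optimum. Whether the logarithms and the power $\epsilon^{-3}$ are necessary remains open. So do the extensions to higher-order arrays, and to the nonnegative factors used with Poisson data.

\section*{Appendix}
One convention is used twice below. If a tensor lies in a product $\mathcal U\otimes\mathcal V\otimes\mathcal W$ of subspaces, one may work inside that product and replace $\cS$ by its orthogonal projection onto it. The dimension stays at most $m$, and equivalence between tensors in the product is unchanged. The three subspaces may also be padded with extra coordinates, on which $\cS$ vanishes. Deleting those coordinates from a decomposition preserves its measurements and does not increase its cost.

\medskip\noindent\textbf{I. Proof of Lemma \ref{thin}}
\begin{IEEEproof}
Work in $\mR^{n\times k\times k}$. Let $\Gamma$ be the supremum of $\Phi$ over the unit Frobenius sphere, which is finite by the entry-wise decomposition. Take $\|\EE\|_F=1$, and write the singular value decompositions of its slices as
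\[
\EE=\sum_{j=1}^n\sum_{l=1}^k\sigma_{jl}\,\be_j\circ\bv_{jl}\circ\bw_{jl},\qquad\sigma_{j1}\geq\dots\geq\sigma_{jk}\geq0.
\]
For $0\leq h\leq\lfloor\log k\rfloor$, class $(j,h)$ consists of the pairs $(j,l)$ with $2^h\leq l<2^{h+1}$. There are at most $n\log(2k)$ classes. Put $f_{jh}:=2^h\sigma_{j,2^h}^2$. For $h\geq1$, monotonicity gives $f_{jh}\leq2\sum_{2^{h-1}<l\leq2^h}\sigma_{jl}^2$, and so $\sum_{j,h}f_{jh}\leq2$.

Give class $(j,h)$ its own $t_{jh}:=1+\lfloor4m\sigma_{j,2^h}^2\rfloor$ buckets. Independently assign to each member a uniform bucket and a uniform sign $\xi_{jl}$. To a bucket $\beta$ associate the term
\[
\be_j\circ\Big(\sum_{l\in\beta}\xi_{jl}\sqrt{\sigma_{jl}}\,\bv_{jl}\Big)\circ\Big(\sum_{l\in\beta}\xi_{jl}\sqrt{\sigma_{jl}}\,\bw_{jl}\Big)
\]
whose weight is $\sum_{l\in\beta}\sigma_{jl}$. Let $\YY$ be the sum of all these terms. By concavity, the cost of class $(j,h)$ is at most
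\[
t_{jh}^{1/3}(2^h\sigma_{j,2^h})^{2/3}\leq(2^hf_{jh})^{1/3}+(4m)^{1/3}f_{jh}^{2/3}.
\]
By H\"older's inequality, the cost of $\YY$ is then always at most
\[
\Gamma_0:=2^{1/3}\Big(\sum_{j,h}2^{h/2}\Big)^{2/3}+2^{2/3}\big(4mn\log(2k)\big)^{1/3}\lesssim\big(n^2k+mn\log(2k)\big)^{1/3}.
\]

The error $\FF:=\YY-\EE$ is a linear combination of the tensors $\be_j\circ(\bv_{jl}\circ\bw_{jl'}+\bv_{jl'}\circ\bw_{jl})$, with $l<l'$ in a common class. These tensors are deterministic, mutually orthogonal, and of squared norm $2$. The coefficient is $\xi_{jl}\xi_{jl'}\sqrt{\sigma_{jl}\sigma_{jl'}}$ if $l$ and $l'$ share a bucket, and zero otherwise. The coefficients are centered and uncorrelated, with variance at most $\sigma_{j,2^h}^2/t_{jh}\leq1/(4m)$. Therefore
\[
\E\|\bPi_{\cS}\FF\|_F^2\leq\frac{2}{4m}\Tr(\bPi_{\cS})\leq\frac12.
\]
Fix an outcome with $\|\bPi_{\cS}\FF\|_F^2\leq1/2$. Since $\EE\equiv\YY-\bPi_{\cS}\FF$, \eqref{subadd} gives $\Phi(\EE)\leq\Gamma_0+2^{-1/3}\Gamma$. Taking the supremum over $\EE$ yields $\Gamma\leq\Gamma_0/(1-2^{-1/3})$, and the lemma follows by homogeneity.
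\end{IEEEproof}

\medskip\noindent\textbf{II. Proof of Lemma \ref{halve}}
\begin{IEEEproof}
By homogeneity assume $w=1$, and balance the terms, so that all vectors have norm at most one. Divide the terms into two lists, $(\ba_r,\bb_r,\bc_r)$ and $(\ba'_r,\bb'_r,\bc'_r)$, $r=1,\ldots,k$. Draw independently a uniform permutation $\pi$ and uniform signs $\xi_r,\chi_r$. With $\zeta_r:=\xi_r\chi_r$, set
\[
\YY:=\sum_{r=1}^k(\ba_r+\xi_r\ba'_{\pi(r)})\circ(\bb_r+\chi_r\bb'_{\pi(r)})\circ(\bc_r+\zeta_r\bc'_{\pi(r)}).
\]
It suffices to prove the asserted bound in expectation.

\emph{Cost.} By \eqref{amgm},
\[
\varphi'-\varphi\leq\frac23\sum_{r=1}^k\big(\xi_r\ba_r^T\ba'_{\pi(r)}+\chi_r\bb_r^T\bb'_{\pi(r)}+\zeta_r\bc_r^T\bc'_{\pi(r)}\big).
\]
The $3k$ signs are pairwise uncorrelated, so the right-hand side has second moment at most $4k/3$. Hence $\E\max\{\varphi'-\varphi,0\}\lesssim\sqrt k\leq(sk^2)^{1/3}$.

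\emph{Cross terms.} By \eqref{merge}, $\YY-\XX$ is a sum of six tensors, one of which is
\[
\FF:=\sum_{r=1}^k\bg_r\circ\bb_r\circ\bc_r,\qquad\bg_r:=\xi_r\ba'_{\pi(r)}.
\]
The other five have the same form after permuting the modes and, if needed, exchanging the lists and reindexing by $\pi^{-1}$. It is thus enough to bound $\E D(\FF)$. Independence of the signs gives $\E\|\FF\|_F^2\leq k$, so $\E\|\FF\|_F^{2/3}\leq k^{1/3}$.

The vectors $\bg_r$ are centered and uncorrelated, with common covariance $\bm\Sigma:=k^{-1}\sum_r\ba'_r\ba_r'^T$ of trace at most one. Let $n:=\lceil(m/L)^{1/3}\rceil\leq2(m/L)^{1/3}$. Let $\bPi$ project onto the span of $n$ leading eigenvectors of $\bm\Sigma$, with $\bPi=\bI$ if the dimension is below $n$. Then $(\bI-\bPi)\bm\Sigma(\bI-\bPi)\preceq\bI/n$. Split $\FF=\FF_1+\FF_2$ according to $\bg_r=\bPi\bg_r+(\bI-\bPi)\bg_r$.

\emph{Thin part.} Tensor $\FF_1$ lies in a product of subspaces of dimensions at most $n,k,k$, and $\E\|\FF_1\|_F^2\leq k$. Lemma \ref{thin} and Jensen's inequality give
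\[
(\E\Phi(\FF_1))^3\lesssim\big(nm\log(2k)+n^2k\big)k.
\]
Here $n^2\leq4s$. If $k\leq m$, then $nm\log(2k)\leq nmL\leq2s^2\leq2sk$. If $k>m$, then $m\log(2k)\leq kL$, because $\log(2k)/k$ is nonincreasing over the positive integers; moreover, $nL\leq2s$. In both cases, $\E\Phi(\FF_1)\lesssim(sk^2)^{1/3}$.

\emph{Spread part.} The linear map
\[
(\bx_1,\ldots,\bx_k)\mapsto\bPi_{\cS}\sum_{r=1}^k\bx_r\circ\bb_r\circ\bc_r
\]
is deterministic and has rank at most $m$. Stack the vectors $(\bI-\bPi)\bg_r$, and project the result onto the orthogonal complement of the kernel of this map, obtaining $(\tilde\bg_1,\ldots,\tilde\bg_k)$. Then $\FF_2\equiv\sum_r\tilde\bg_r\circ\bb_r\circ\bc_r$. The stacked vector has covariance at most $\bI/n$, so $\E\sum_r\|\tilde\bg_r\|^2\leq m/n\leq s$. By the inequalities of H\"older and Jensen,
\[
\E\Phi(\FF_2)\leq\E\sum_{r=1}^k\|\tilde\bg_r\|^{2/3}\leq k^{2/3}s^{1/3}.
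\]
Adding these estimates completes the proof.
\end{IEEEproof}

\medskip\noindent\textbf{III. Proof of Lemma \ref{compress}}
\begin{IEEEproof}
Put $q_0:=C_1s\delta^{-3}$. While the current width $q$ exceeds $q_0$, let $k:=\lfloor q/4\rfloor$ and apply Lemma \ref{halve} to the $2k$ cheapest terms. For $C_1$ large, $k\geq\max\{s,q/5\}$. The lemma thus applies, and the new width is at most $4q/5$.

As long as the current cost is at most $2\varphi$, each selected term costs at most $4\varphi/q$, since at least $q/2$ terms cost as much or more. The increase in cost, and the change of the tensor as measured by $D$, are then both $\lesssim(s/q)^{1/3}\varphi$. The successive values of $q$ decrease geometrically and exceed $q_0$. Hence the accumulated increase and the accumulated change are
\[
\lesssim(s/q_0)^{1/3}\varphi=C_1^{-1/3}\delta\varphi.
\]
For $C_1$ large, both are at most $\delta\varphi$. By induction over the steps the cost never exceeds $2\varphi$, and the claim follows.
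\end{IEEEproof}

\medskip\noindent\textbf{IV. Proof of Lemma \ref{exact}}

Replace $\EE$ by an equivalent tensor having a decomposition with at most $m$ terms and cost $\Phi(\EE)$. Then $\|\EE\|_F^{2/3}\leq\Phi(\EE)$, and one may work in $\mR^{m\times m\times m}$.

A \emph{fiber map} $\bK$ is any of the isometries $\bx\mapsto\bx\circ\bv\circ\bw$, $\bx\mapsto\bu\circ\bx\circ\bw$, or $\bx\mapsto\bu\circ\bv\circ\bx$, where $\bu,\bv,\bw$ are unit vectors. Set $\kappa:=9m^5$ and $\tau:=\kappa^{-4}$, and let $\nu$ be an integer with $0\leq\nu<m$. Two auxiliary lemmas are needed.

\begin{lemma}\label{dimension}
If a subspace $\mathcal T$ satisfies $\sigma_{\nu+1}(\bPi_{\mathcal T}\bK)\leq\tau$ for every fiber map $\bK$, then $\dim\mathcal T\leq\nu^3$.
\end{lemma}
\begin{IEEEproof}
If $\nu=0$, then $\dim\mathcal T=\sum_{i,j,l}\|\bPi_{\mathcal T}(\be_i\circ\be_j\circ\be_l)\|_F^2\leq m^3\tau^2<1$. Suppose $\nu\geq1$. The first step is a variant of the Gaussian range finder \cite{HMT11}.

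\emph{Claim.} Given at most $m^2$ linear maps $\bT$ on $\mR^m$ with $\sigma_{\nu+1}(\bT)\leq\tau$, there are unit vectors $\bu_1,\ldots,\bu_\nu$ with the following property. For each of the maps and each unit vector $\bx$, some $\bm\alpha$ with $\|\bm\alpha\|_1\leq\kappa$ satisfies $\|\bT\bx-\sum_a\alpha_a\bT\bu_a\|\leq\kappa\tau$.

To prove it, let $\bG\in\mR^{m\times\nu}$ have independent standard Gaussian entries. For each $\bT$, let $\bQ$ collect its $\nu$ leading right singular vectors. Then $\bQ^T\bG$ is a square standard Gaussian matrix. The norm of row $a$ of its inverse is the reciprocal of the distance from its column $a$ to the span of the other columns. That distance is the modulus of a standard Gaussian variable, so it is below $1/(4m^3)$ with probability at most $1/(4m^3)$. There are at most $m^3$ such distances. In addition, $\|\bG\|_F\leq2m$ with probability at least $3/4$, by Markov's inequality. Hence some $\bG$ satisfies $\|\bG\|_F\|(\bQ^T\bG)^{-1}\|_F\leq8m^5$ for all the maps at once.

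With $\bm\beta:=(\bQ^T\bG)^{-1}\bQ^T\bx$, one has $\bQ^T(\bx-\bG\bm\beta)=\mathbf 0$. Therefore $\|\bT(\bx-\bG\bm\beta)\|\leq\tau(1+8m^5)\leq\kappa\tau$. Let $\bu_a$ be the normalized columns of $\bG$, and absorb their norms into $\bm\beta$ to obtain $\bm\alpha$. Then $\|\bm\alpha\|_1\leq\|\bG\|_F\|\bm\beta\|\leq\kappa$, which proves the claim.

Now apply the claim three times in succession:
\begin{itemize}
\item to the maps $\bx\mapsto\bPi_{\mathcal T}(\bx\circ\be_j\circ\be_l)$, obtaining $\bu_1,\ldots,\bu_\nu$;
\item to the maps $\bx\mapsto\bPi_{\mathcal T}(\bu_a\circ\bx\circ\be_l)$, obtaining $\bv_1,\ldots,\bv_\nu$; and,
\item to the maps $\bx\mapsto\bPi_{\mathcal T}(\bu_a\circ\bv_b\circ\bx)$, obtaining $\bw_1,\ldots,\bw_\nu$.
\end{itemize}
After substituting each approximation into the previous one, every $\bPi_{\mathcal T}(\be_i\circ\be_j\circ\be_l)$ lies within $(\kappa+\kappa^2+\kappa^3)\tau\leq3/\kappa$ of the span of the $\nu^3$ tensors $\bPi_{\mathcal T}(\bu_a\circ\bv_b\circ\bw_c)$. If $\dim\mathcal T>\nu^3$, some unit-norm tensor in $\mathcal T$ is orthogonal to this span. All its entries are then at most $3/\kappa$ in modulus, which is impossible since $9m^3/\kappa^2<1$.
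\end{IEEEproof}

\begin{lemma}\label{cover}
Every subspace $\mathcal T$ of dimension $d\leq m$ contains a subspace $\mathcal T'$ with $\dim\mathcal T'\leq\nu^3$ and the following property. Each $\YY\in\mathcal T$ orthogonal to $\mathcal T'$ is the projection onto $\mathcal T$ of a sum of at most $3d/(\nu+1)$ rank-one terms, whose weights add up to at most $\tau^{-3}\|\YY\|_F$.
\end{lemma}
\begin{IEEEproof}
Fiber maps are selected greedily using a determinant potential, as in D-optimal design \cite{W70}. Let $\eta:=\tau^4/2$. Having selected $\bK_1,\ldots,\bK_t$, put $\bT_i:=\bPi_{\mathcal T}\bK_i$ and $\bH:=\sum_{i\leq t}\bT_i\bT_i^T$, regarded as an operator on $\mathcal T$. Let $\mathcal T'$ be spanned by the eigenvectors of $\bH$ with eigenvalue at most $\eta$. If some fiber map has $\sigma_{\nu+1}(\bPi_{\mathcal T'}\bK)>\tau$, select it as $\bK_{t+1}$; otherwise, stop.

Since $(\eta\bI+\bH)^{-1}\succeq\bPi_{\mathcal T'}/(2\eta)$, each selection multiplies $\det(\eta\bI+\bH)$ by
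\[
\det\big(\bI+\bT_{t+1}^T(\eta\bI+\bH)^{-1}\bT_{t+1}\big)\geq\big(\tau^2/(2\eta)\big)^{\nu+1}=\tau^{-2(\nu+1)}.
\]
On the other hand, $\bH\preceq t\bI$. After $t\leq3d+1\leq4m$ selections it follows that
\[
\tau^{-2(\nu+1)t}\leq(1+t/\eta)^d\leq(9m\tau^{-4})^d\leq\tau^{-6d}.
\]
The procedure therefore stops with $t\leq3d/(\nu+1)$. At that point $\dim\mathcal T'\leq\nu^3$, by Lemma \ref{dimension}.

For $\YY\in\mathcal T$ orthogonal to $\mathcal T'$, set $\bx_i:=\bT_i^T\bH^\dagger\YY$, where $\dagger$ denotes the pseudoinverse. Then $\bPi_{\mathcal T}\sum_i\bK_i\bx_i=\YY$ and $\sum_i\|\bx_i\|^2\leq\|\YY\|_F^2/\eta$. Each $\bK_i\bx_i$ is a rank-one term of weight $\|\bx_i\|$, and these weights add up to at most $\sqrt{t/\eta}\,\|\YY\|_F\leq\tau^{-3}\|\YY\|_F$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{exact}]
Let $h:=2m^{2/3}$ and $\cS_0:=\cS$. Given $\cS_j$ of dimension $d_j$, apply Lemma \ref{cover} with $\nu=\lfloor d_j/h\rfloor<m$ to obtain $\cS_{j+1}\subseteq\cS_j$. This stage uses at most $3h$ terms, and $d_{j+1}\leq(d_j/h)^3$. The ratios $x_j:=d_j/h^{3/2}$ satisfy $x_0\leq2^{-3/2}$ and $x_{j+1}\leq x_j^3$. Since $3^J>L\geq\log h$, one has $d_J\leq(h\,2^{-3^J})^{3/2}<1$. Thus $\cS_J=\{\mathbf 0\}$.

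Proceed backwards from the residual $\FF_J:=\EE$, which is orthogonal to $\cS_J$. If $\FF_{j+1}$ is orthogonal to $\cS_{j+1}$, then so is $\bPi_{\cS_j}\FF_{j+1}$. Subtract from $\FF_{j+1}$ the terms that Lemma \ref{cover} provides for this projection. The new residual $\FF_j$ is orthogonal to $\cS_j$, and $\|\FF_j\|_F\leq2\tau^{-3}\|\FF_{j+1}\|_F$.

In the end $\FF_0\equiv\mathbf 0$, so the subtracted terms add up to a tensor equivalent to $\EE$. There are at most $3hJ=6m^{2/3}J$ of them, each of weight at most $(2\tau^{-3})^J\|\EE\|_F$. As $\tau^{-1}$ is a fixed polynomial in $m$, their cost is at most $(2m)^{C_2J}\|\EE\|_F^{2/3}\leq(2m)^{C_2J}\Phi(\EE)$.
\end{IEEEproof}

\medskip\noindent\textbf{V. Proof of Proposition \ref{lower}}
\begin{IEEEproof}
\textbf{a)} Observe all entries of an $n\times n\times n$ array. The tensors of rank at most $R$ form a semialgebraic set of dimension at most $3nR<n^3$, and so does its closure. Some $\ZZ$ is thus at positive distance from this set. For these data $V_R$ is bounded away from zero uniformly in $\mu$, whereas $0<V_\infty\leq(3\mu/2)\Phi(\ZZ)$.

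\textbf{b)} Take $M=k+1$ and $N=P=k$. For a small $\eta>0$, set $\mu=\eta^4$ and observe the $2k$ entries
\[
\ZZ(i,i,i)=1,\qquad\ZZ(k+1,i,i)=i\eta,\qquad i=1,\ldots,k.
\]
These are interpolated by $\bB=\bC=\bI_k$, with $\bA$ equal to $\bI_k$ followed by the row $\eta(1,\ldots,k)$. Hence $V_\infty\leq\frac\mu2(3k+O(\eta^2))$, where the constants in $O(\cdot)$ may depend on $k$.

Suppose that $V_{k-1}=V_\infty$ along a sequence $\eta\to0$, and take minimizers of width $k-1$. They have $\rho\leq3k+O(\eta^2)$, and fitting errors $O(\sqrt\mu)=O(\eta^2)$. Denote the rows of their factors by $\ba^i,\bb^i,\bc^i$. For $i\leq k$,
\[
\|\ba^i\|^2+\|\bb^i\|^2+\|\bc^i\|^2\geq3|\langle\ba^i,\bb^i\had\bc^i\rangle|^{2/3}\geq3-O(\eta^2).
\]
Consequently each left-hand side tends to $3$, and $\|\ba^{k+1}\|=O(\eta)$. Pass to a subsequence along which the factors converge and $\ba^{k+1}/\eta\to\bx$. In the limit, $\langle\bx,\bb^i\had\bc^i\rangle=i$ and
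\[
1=\langle\ba^i,\bb^i\had\bc^i\rangle\leq\|\ba^i\|\|\bb^i\had\bc^i\|\leq\|\ba^i\|\|\bb^i\had\bc^i\|_1\leq\|\ba^i\|\|\bb^i\|\|\bc^i\|\leq1.
\]
Equality throughout forces unit-norm rows and $\bb^i\had\bc^i=\pm\be_{r(i)}$ for some column index $r(i)$. Then $|x_{r(i)}|=i$, so the $k$ indices $r(i)$ are distinct. This is impossible with $k-1$ columns. Hence $V_R\geq V_{k-1}>V_\infty$ for all $R<k$, provided that $\eta$ is small enough.
\end{IEEEproof}

\medskip\noindent\textbf{VI. Proof of Proposition \ref{exponent}}
\begin{IEEEproof}
Put $\theta:=3p/2$ and $w_r:=\gamma_r^{2/3}$, so that the penalty is $\Psi:=\sum_rw_r^\theta$.

\textbf{a)} The dimension count of Appendix V gives $R_p(m,\epsilon)\geq\lfloor m^{1/3}\rfloor^2/3$. For $\theta=1$, the upper bound is Proposition \ref{main} applied to balanced factors. For $\theta<1$, put $R_1:=R(m,1)$, and keep the $K:=\lceil R_1(2/\epsilon)^{1/(1-\theta)}\rceil$ heaviest terms. Each remaining term has $w_r^\theta\leq\Psi/K$, so their total cost is at most $\Psi(\Psi/K)^{(1-\theta)/\theta}$. Proposition \ref{main} replaces them by at most $R_1$ terms of at most twice that cost. By concavity, the new terms contribute at most
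\[
R_1^{1-\theta}\,2^\theta\,\Psi K^{\theta-1}\leq\epsilon\Psi
\]
to the penalty. The total width is at most $K+R_1=m^{2/3+o(1)}$.

\textbf{b)} The argument of Section II-B gives $R_p(m,\epsilon)\leq m$. For unit vectors, H\"older's inequality gives $\sum_i|u_iv_iw_i|^{2/3}\leq1$. Together with the subadditivity of $|\cdot|^{2/3}$, this shows that every decomposition of a tensor $\XX$ obeys
\begin{equation}\label{diagonal}
\sum_r\gamma_r^{2/3}\geq\sum_i|\XX(i,i,i)|^{2/3}.
\end{equation}
Observe the $m$ diagonal entries of $\sum_{i=1}^m\be_i\circ\be_i\circ\be_i$, a decomposition with $\Psi=m$. By \eqref{diagonal} and convexity, any decomposition of width $R$ with the same diagonal has $\Psi\geq R^{1-\theta}m^\theta$. Requiring $\Psi\leq(1+\epsilon)m$ forces $R\geq m(1+\epsilon)^{-1/(\theta-1)}$.
\end{IEEEproof}

\medskip\noindent\textbf{VII. Proof of Proposition \ref{mu}}
\begin{IEEEproof}
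A global minimizer is balanced. Let $\XX$ be the estimate, $\EE:=\DD\had(\ZZ-\XX)$ the residual, and $\OO_r:=\DD\had(\ba_r\circ\bb_r\circ\bc_r)$ for a term with $\gamma_r>0$. Scaling its three vectors by $t^{1/3}$ turns the objective, up to a constant, into
\[
g(t):=\frac12\|\EE+(1-t)\OO_r\|_F^2+\frac{3\mu}2(t\gamma_r)^{2/3}
\]
which is minimized over $t\geq0$ at $t=1$. The condition $g'(1)=0$ reads $\langle\EE,\OO_r\rangle=\mu\gamma_r^{2/3}$. It follows that
\[
0\leq2\big(g(0)-g(1)\big)=\|\OO_r\|_F^2-\mu\gamma_r^{2/3}\leq\gamma_r^2-\mu\gamma_r^{2/3}
\]
and so $\gamma_r^{2/3}\geq\sqrt\mu$. Inequality \eqref{qbound} results from
\[
\|\DD\had\ZZ\|_F^2=\Big\|\EE+\sum_r\OO_r\Big\|_F^2\geq4\sum_r\langle\EE,\OO_r\rangle\geq4q\mu^{3/2}.
\]

For sharpness, observe all entries of $\ZZ=2\mu^{3/4}\sum_{i=1}^q\be_i\circ\be_i\circ\be_i$, and let $R\geq q$. Write $\XX(i,i,i)=\mu^{3/4}t_i^3$. By \eqref{amgm} and \eqref{diagonal}, the objective is at least
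\[
\mu^{3/2}\sum_{i=1}^q\Big[\frac12(2-t_i^3)^2+\frac32t_i^2\Big]
=\mu^{3/2}\sum_{i=1}^q\Big[2+\frac12t_i^2(t_i-1)^2(t_i^2+2t_i+3)\Big]\geq2q\mu^{3/2}.
\]
This value is attained by $\XX=\ZZ/2$, which has rank $q=\|\ZZ\|_F^2/(4\mu^{3/2})$.

Finally, if $\mu>2^{-4/3}\|\DD\had\ZZ\|_F^{4/3}$, then \eqref{qbound} gives $q=0$. Conversely, take a single observation $z>2\mu^{3/4}$. Fitting it with the value $\mu^{3/4}$ improves on the null estimate by $\mu^{3/4}(z-2\mu^{3/4})>0$, so the constant is optimal.
\end{IEEEproof}

\end{document}
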